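# A POLYNOMIAL VERSION OF THE DUAL BARRIER-NEWTON METHOD WITH UNIT STEPS FOR LINEAR PROGRAMMING

Claude

*Autonomous unpublished manuscript*

The dual barrier-Newton method of Evtushenko and Zhadan is considered. Any solvable linear programming problem with $n$ variables and integer data of length $L$ is reduced to an auxiliary problem on which the method converges with unit steps. The space transformation and the starting point depend only on the dimensions and on $L$. In exact arithmetic, accuracy $\varepsilon$ is reached in $O(\sqrt n\,L)+\log_2\log_2(1/\varepsilon)$ iterations, and the iterates converge Q-quadratically without any non-degeneracy assumption. With the standard quadratic transformation, there are problems on which every choice of positive steps that keeps the slacks and multipliers positive takes exponentially many iterations.

## INTRODUCTION

Interior point methods usually apply Newton's method to an equation that changes from one iteration to the next, as a barrier parameter is lowered. In this way a linear programming problem is solved in $O(\sqrt n\,L)$ iterations [1, 2]. Predictor–corrector methods combine this bound with quadratic convergence of the duality gap on degenerate problems [3, 4]. With adaptive weights, $n$ can be replaced by the rank of the matrix, up to logarithmic factors [5].

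Less is known about Newton's method for one fixed equation. Applied to the optimality conditions, it gives the primal-dual affine scaling method. This has the bound $O(nL^2)$ when the steps are very short [6], and attains any Q-order less than two under a different step rule [7]. The Iri–Imai method, which minimizes a fixed barrier function with a line search, also has polynomial and quadratically convergent versions [8, 9].

Evtushenko and Zhadan obtained other fixed equations by means of surjective transformations of space [10, 11]. Their dual barrier-Newton method [11] is Newton's method with unit steps for a square system in the dual variables alone. They proved local quadratic convergence when the primal and dual solutions are non-degenerate. Every non-degenerate vertex of the feasible set is a root of their system, so there is no evident reason for the method to find the optimal vertex from a distance. We know of no complexity bound for it.

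We show that the freedom in the choice of transformation can replace both the barrier parameter and the control of the step. For a suitable reformulation of a solvable problem, a suitable transformation and an explicit starting point, the iteration of [11] attains the bound $O(\sqrt n\,L)$. It then converges Q-quadratically, even if the solution is degenerate or not unique. This equals the classical bound for path-following methods and does not improve on it. The parameters are very large, and the result concerns the number of iterations in exact real arithmetic.

The proof uses several known ideas. Affine scaling on a homogeneous problem contains a centring step [12], and the step of length one half plays a special role [13]. Repeating one constraint is due to Renegar [1], and our measure of centrality is of the type used in [2]. A path parameter is treated as an unknown in smoothing Newton methods [14]. What is added here is the way the transformations produce these effects, and the proof that the multipliers remain stable near a degenerate solution.

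Section 1 describes the method and states the main theorem. In Section 2 we analyse a single step. Section 3 treats the global stage of the process and Section 4 the final stage. In Section 5 we turn to the standard quadratic transformation. There the continuous method converges from any point with positive slacks and multipliers, but the discrete method may need exponentially small steps.

## 1. THE METHOD AND THE CHOICE OF TRANSFORMATION

We start from the pair of problems

$$\min\{\mathbf c^\top\mathbf x:\ \mathbf A\mathbf x=\mathbf b,\ \mathbf x\ge0\},\qquad \max\{\mathbf b^\top u:\ \mathbf v(u)=\mathbf c-\mathbf A^\top u\ge0\},\tag{1.1}$$

where $\mathbf A$ has full row rank. Norms are Euclidean, $e$ is a vector of ones, and $D(a)$ is the diagonal matrix with diagonal $a$. Products and quotients of vectors are taken componentwise.

In [11] each slack is written as $\mathbf v_i=\varphi_i(t_i)$, where $\varphi_i$ maps the line onto $\mathbb R_+$. The method depends on $\varphi_i$ only through the function $\theta_i$ for which $\dot\varphi_i^2=\theta_i(\varphi_i)$. The standard quadratic transformation $\varphi_i(t)=t^2/4$ gives $\theta_i(v)=v$. The requirements of [11] can be stated as follows.

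**Condition 1.** *Each $\theta_i$ is continuously differentiable in a neighbourhood of $\mathbb R_+$, vanishes there only at zero, and has $\dot\theta_i(0)>0$.*

With $G=D(\theta(\mathbf v(u)))$, put

$$\mathbf x(u)=[G+\mathbf A^\top\mathbf A]^{-1}\mathbf A^\top\mathbf b,\qquad F(u)=\mathbf b-\mathbf A\mathbf x(u).\tag{1.2}$$

Thus $G\mathbf x=\mathbf A^\top F$. We study the process

$$u_{k+1}=u_k-\alpha_kF'(u_k)^{-1}F(u_k).\tag{1.3}$$

For $\alpha_k\equiv1$ this is method (4.5) of [11].

**Lemma 1.** *Let the matrix inverted in (1.2) be non-singular at $u$. Suppose that $F'(u)\Delta u=-lF(u)$, where $l\in\{0,1\}$, and let $\Delta\mathbf v=-\mathbf A^\top\Delta u$. Then there is a vector $\mathbf z$ such that*

$$\mathbf A\mathbf z=l\mathbf b,\qquad G\mathbf z=-\dot\theta(\mathbf v)\,\mathbf x\,\Delta\mathbf v.\tag{1.4}$$

**Proof.** Let $\Delta\mathbf x$ be the derivative of $\mathbf x(u)$ along $\Delta u$. Then $\mathbf A\Delta\mathbf x=lF$. Differentiating $G\mathbf x=\mathbf A^\top F$ gives $G\Delta\mathbf x+\dot\theta\,\mathbf x\,\Delta\mathbf v=-lG\mathbf x$. Take $\mathbf z=l\mathbf x+\Delta\mathbf x$. □

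It is convenient to replace (1.1) by a system of inequalities

$$A^\top y\le c,\qquad y\in\mathbb R^m,\quad c\in\mathbb R^n.\tag{1.5}$$

**Condition 2.** *System (1.5) is solvable, $A$ has rank $m$, $Ae=0$, and $n$ is even. Each of the last $n/2$ inequalities reads $-t\le0$, where $t$ is the last component of $y$. In each of the other inequalities $t$ has coefficient $1$.*

The conditioning of the system is measured by a number $R\ge n$.

**Condition 3.** *There are a solution $y_*$, with slack $v_*=c-A^\top y_*$, and a vector $x_*\ge0$ such that*

$$Ax_*=0,\quad x_*^\top v_*=0,\quad x_*+v_*\ge e/R,\quad \|A\|,\|c\|,\|x_*\|,\|y_*\|\le R.$$

*The non-zero singular values of every matrix formed from columns of $A$ are at least $1/R$.*

By the strict complementarity theorem, such an $R$ exists for every solvable system. Let $B=\{i:v_{*i}=0\}$, and let $N$ be its complement. The inequalities in $B$ hold with equality at every solution. No restriction is placed on their number or rank.

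By the length $L$ of integer data we mean the number of columns of the matrix plus the sum of $\log_2(1+|a|)$ over all entries $a$ of the data. Every minor is then at most $2^L$ in absolute value.

**Lemma 2.** *Let problems (1.1) be solvable, with $n_0$ primal variables and integer data of length $L$. One can write down a system (1.5) that satisfies Conditions 2 and 3 with $n=O(n_0)$ and $R=2^{O(L)}$, and in each of whose solutions $y=(\mathbf x,u,t)$ the pair $(\mathbf x,u)$ is optimal for (1.1).*

**Proof.** Write the conditions

$$\mathbf A\mathbf x=\mathbf b,\qquad \mathbf x\ge0,\qquad \mathbf A^\top u\le\mathbf c,\qquad \mathbf c^\top\mathbf x\le\mathbf b^\top u$$

as $A_0^\top y'\le c_0$, where $y'=(\mathbf x,u)$. The matrix $A_0$ has full row rank, so the solution set has a vertex, of norm $2^{O(L)}$. Append the inequality $-(A_0e)^\top y'\le2^{CL}$, with an absolute constant $C$ large enough for this vertex to satisfy it. Add $t$ to every left-hand side, and append an equal number of copies of $-t\le0$. Condition 2 now holds, and the new data have length $O(L)$.

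The solution set is bounded, since $Ae=0$. For each $i\in N$ choose a vertex with positive $i$th slack, and let $y_*$ be their mean (or the unique solution if $N$ is empty). For each $i\in B$ choose an extreme ray of $\{x\ge0:Ax=0,\ c^\top x=0\}$ with $x_i>0$, and let $x_*$ be the sum of their primitive integer generators. Cramer's rule gives the required bounds on these vectors.

Finally, let a matrix $A_J$ of columns have rank $j$. The smallest positive eigenvalue of $A_JA_J^\top$ is at least the sum of squares of the minors of $A_J$ of order $j$, divided by the same sum for order $j-1$. This ratio is at least $2^{-O(L)}$. □

We apply the method to the auxiliary problem

$$\max\,(-\delta-r),\qquad v=(1+r)c+\delta e-A^\top y\ge0,\quad\delta\ge0,\quad r\ge0.\tag{1.6}$$

Its solutions are the solutions of (1.5), together with $\delta=r=0$. It is a dual problem of the form (1.1), with

$$u=\begin{bmatrix}y\\-\delta\\-r\end{bmatrix},\quad \mathbf A=\begin{bmatrix}A&0&0\\e^\top&1&0\\c^\top&0&1\end{bmatrix},\quad \mathbf b=\begin{bmatrix}0\\1\\1\end{bmatrix},\quad \mathbf c=\begin{bmatrix}c\\0\\0\end{bmatrix},\quad \mathbf v=\begin{bmatrix}v\\\delta\\r\end{bmatrix}.$$

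For an integer $\kappa\ge1$, put

$$\begin{gathered}Z=R^\kappa,\qquad \sigma=Z^{121},\qquad \tau=Z^{-122},\qquad \eta=\frac1{100\sqrt n},\\ K=\lceil60\eta^{-1}\ln Z\rceil,\qquad T=2^KZ,\qquad\omega=T^{-\kappa}.\end{gathered}\tag{1.7}$$

Take $\theta_i(v_i)=\sigma v_i$ for $i\le n$, and take $\theta_{n+1}=\chi$ and $\theta_{n+2}=\psi$, where

$$\chi(\delta)=\frac{\omega\,\delta(\delta+\tau)}{(1+\delta)^\eta},\qquad \psi(r)=\begin{cases}\omega^2r,&r\le1,\\ \omega^2(1+r)^2/4,&r\ge1.\end{cases}\tag{1.8}$$

These functions satisfy Condition 1. They grow at most quadratically, so the relations $|t|=\int_0^{\varphi_i(t)}\theta_i^{-1/2}$ define surjective transformations on the whole line.

**Theorem 1.** *There is an absolute constant $\kappa$ with the following property. Let Conditions 2 and 3 hold. Apply (1.3) to problem (1.6), with the transformations just defined, with $\alpha_k\equiv1$, and with*

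$$\delta_0=T,\qquad r_0=2^K-1,\qquad \|y_0\|\le2^K\quad(\text{for example, }y_0=0).$$

*Then:*

*(a) all the iterates are defined and have $v>0$ and $\delta>0$;*

*(b) they converge to a point $u_\infty=(y_\infty,0,0)$, where $y_\infty$ is in the relative interior of the solution set of (1.5);*

*(c) $\|u_{k+1}-u_\infty\|\le Z^{123}\|u_k-u_\infty\|^2$ for all $k\ge K$;*

*(d) there is a $k_*=O(\sqrt n\ln R)$ such that $\|u_{k_*+j}-u_\infty\|\le2^{-2^j}$ for all $j\ge0$.*

For $k\ge K$ the last slack $r_k$ may be negative, but $|r_k|\le\delta_k$. Together with Lemma 2, the theorem gives the following result.

**Corollary 1.** *Under the assumptions of Lemma 2, let $0<\varepsilon\le1/2$. The process of Theorem 1 gives a point within distance $\varepsilon$ of an optimal pair of the original problems in $O(\sqrt{n_0}\,L)+\log_2\log_2(1/\varepsilon)$ iterations.*

The mechanism is as follows. Since $\omega$ is very small, $\delta$ and $r$ nearly follow the scalar Newton iterations for $\chi=0$ and $\psi=0$. Thus $\rho=1+r$ is halved $K$ times. Each halving acts as a centring step for $y/\rho$, while $\delta/\rho$ decreases slowly and serves as the parameter of a path. The proof occupies Sections 2–4.

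## 2. ONE STEP OF THE METHOD

In Sections 2–4, $C$ denotes absolute constants that do not depend on $\kappa$ or on the iteration number. We write $a\lesssim b$ for $a\le R^Cb$, and call a quantity *negligible* if its norm is at most $\omega T^C$. The numbers $R$, $Z$, $\sigma$, $1/\tau$ and $K$ do not exceed $T$.

The constant $\kappa$ is chosen last. It makes every negligible quantity that occurs smaller than $T^{-2}$, and every quantity $\lesssim1/Z$ smaller than any fixed power of $1/R$ that we need. A superscript $+$ refers to the next iterate.

We use the following fact [15]. If $D$ is a positive diagonal matrix, then $(ADA^\top)^{-1}ADa$ is a convex combination of the vectors $(A_J^\top)^{-1}a_J$, where $A_J$ runs over the non-singular $m\times m$ submatrices of $A$. By Condition 3, its norm is at most $R\|a\|$.

Put

$$E(\delta)=\frac{\delta\dot\chi(\delta)}{\chi(\delta)}=1+\frac\delta{\delta+\tau}-\frac{\eta\delta}{1+\delta},$$

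so that $1<E(\delta)<2$ for $\delta>0$. Note also that $\psi/\dot\psi=\min\{r,\rho/2\}$, where $\rho=1+r$.

**Lemma 3.** *Suppose that*

$$0<\delta\le T,\qquad|r|\le T\delta,\qquad v\ge\delta e/T.\tag{2.1}$$

*(a) The function $F$ is defined and continuously differentiable near $u$. For a positive multiple $x$ of the first $n$ components of $\mathbf x(u)$, and a negligible number $\pi$,*

$$w:=vx=e+\pi c-\sigma^{-1}A^\top Ax.\tag{2.2}$$

*(b) If also $w>0$, then $F'(u)$ is non-singular. With $s=-\Delta v/v$, the unit Newton step satisfies*

$$A(xs)=0,\qquad\|\Delta u\|+\|\Delta v\|\lesssim\delta+|r|,\tag{2.3}$$

$$\delta^+=(1-\beta)\delta,\qquad\beta=\frac{1+\varepsilon_1}{E(\delta)},\qquad r^+=r-(1+\varepsilon_2)\min\{r,\rho/2\}.\tag{2.4}$$

*The numbers $\varepsilon_1,\varepsilon_2$ are negligible, and in addition*

$$|\varepsilon_j|\le\omega T^C\delta\,\bigl(1+\|x(e-s)\|\bigr).\tag{2.5}$$

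**Proof.** (a) Write $\mathbf x=(\bar x,\xi,\zeta)$. System (1.2) reads

$$\sigma v\bar x=-A^\top A\bar x+p_1e+p_2c,\qquad p_1=\chi\xi=1-e^\top\bar x-\xi,\qquad p_2=\psi\zeta=1-c^\top\bar x-\zeta.$$

By (2.1), $\omega\delta/T\le\chi\le2\omega T\delta$ and $|\psi|\le\omega^2T^3\delta$. Put $\bar\chi=\chi/(1+\chi)$ and $\bar\psi=\psi/(1+\psi)$. Eliminating $\xi$ and $\zeta$, we obtain

$$[\sigma D(v)+A^\top A+\bar\chi ee^\top+\bar\psi cc^\top]\,\bar x=\bar\chi e+\bar\psi c.$$

The eigenvalues of this matrix are at least $\delta/(2T)$. Hence the system is non-singular, and $\bar x$, $\xi-1$ and $\zeta-1$ are negligible. It follows that $p_1>0$ and that $\pi=p_2/p_1$ is negligible. The vector $x=\sigma\bar x/p_1$ satisfies (2.2).

(b) Let $F'(u)\Delta u=-lF(u)$. The vector in Lemma 1 has the form $\mathbf z=(\bar xs,z_1,z_2)$, and (1.4) becomes

$$A(xs)=0,\qquad z_1=l-e^\top(\bar xs),\qquad z_2=l-c^\top(\bar xs),$$

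$$\Delta\delta=-\frac{z_1}{\xi}\,\frac\chi{\dot\chi},\qquad\Delta r=-\frac{z_2}\zeta\,\frac\psi{\dot\psi}.$$

Here $\Delta v=c\,\Delta r+e\,\Delta\delta-A^\top\Delta y$. The first equation therefore makes $\Delta y$ a least-squares solution with positive weights $x/v$. By the fact quoted above,

$$\|\Delta y\|+\|\Delta v\|\lesssim|\Delta\delta|+|\Delta r|\le2(\delta|z_1|+|r||z_2|).$$

Thus $\|s\|\le T^C(|z_1|+|z_2|)$, and so $|z_j-l|\le\omega T^C(|z_1|+|z_2|)$.

For $l=0$ this forces $z_1=z_2=0$ and $\Delta u=0$, so $F'(u)$ is non-singular. For $l=1$ it shows that $\varepsilon_1=z_1/\xi-1$ and $\varepsilon_2=z_2/\zeta-1$ are negligible, which gives (2.3) and (2.4). Finally,

$$z_1-\xi=p_1\bigl[1+\sigma^{-1}e^\top(x(e-s))\bigr],\qquad z_2-\zeta=p_1\bigl[\pi+\sigma^{-1}c^\top(x(e-s))\bigr].$$

Since $p_1\le4\omega T\delta$, we obtain (2.5). □

## 3. THE GLOBAL STAGE OF THE PROCESS

For $v>0$, let $P$ be the orthogonal projector onto the range of $D^{-1}(v)A^\top$. Put

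$$\lambda=\|Pe\|=\min\{\|e-vz\|:Az=0\},\qquad\hat\delta=\min\{1,\delta\}.$$

**Lemma 4.** *For $0\le k\le K$ the point $u_k$ is defined, the number $2^{k-K}\rho_k-1$ is negligible, and at $u_k$*

$$v>0,\qquad Z(1-\eta)^k\le2^{k-K}\delta\le Z,\qquad\lambda\le\hat\delta/8,\tag{3.1}$$

$$\sum_{i=1}^n\frac{\rho v_{*i}+\delta}{v_i}\le2n,\qquad\|w-e\|\lesssim\hat\delta/Z.\tag{3.2}$$

*Moreover, $Z^{-60}\le\delta_K\le Z^{-5}$.*

**Proof.** At the starting point, $\|v/T-e\|\lesssim1/Z$. Since $Ae=0$, the choice $z=e/T$ shows that $\lambda\le1/8$. So (3.1) holds for $k=0$.

Suppose that (3.1) and the assertion about $\rho$ hold up to index $k$. We first derive (3.2). By (1.7), $(1-\eta)^K\ge Z^{-61}$, so that $\delta\ge Z^{-60}$ and $|r|\le\rho\le2Z^{60}\delta$.

Let $vz=(I-P)e$. Then $Az=0$, $vz\ge7e/8$ and $z^\top v\le n$. The vector $v-\rho v_*-\delta e$ is in the range of $A^\top$, and hence $z^\top(\rho v_*+\delta e)\le n$. This proves the first inequality of (3.2). In particular $v\ge\delta e/(2n)$, and (2.1) holds.

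From (2.2),

$$[I+\sigma^{-1}AD^{-1}(v)A^\top]\,Ax=A\bigl((e+\pi c)/v\bigr).$$

Therefore $\|Ax\|\lesssim1/\delta$ and $\|w-e\|\lesssim1/(\sigma\delta)+|\pi|\lesssim\hat\delta/Z$. This completes (3.2), and Lemma 3(b) applies.

Now let $k<K$. We have $\tau/\delta\le\hat\delta/Z$ and $\hat\delta/2\le\delta/(1+\delta)\le\hat\delta$. Since $2\beta-1$ differs negligibly from $(2-E)/E$,

$$\eta\hat\delta/5\le2\beta-1\le\eta\hat\delta.\tag{3.3}$$

This gives the bounds on $\delta_{k+1}$ in (3.1).

Write $\rho^+=(1-\gamma)\rho$. By (2.4), $\gamma=(1+\varepsilon_2)\min\{1/2,1-1/\rho\}$. For $k\le K-2$ the minimum is $1/2$, so $2^{k+1-K}\rho_{k+1}$ is a product of fewer than $T$ factors $1-\varepsilon_2$. For $k=K-1$ the minimum differs negligibly from $1/2$. In both cases $\gamma-1/2$ and $2^{k+1-K}\rho_{k+1}-1$ are negligible, uniformly in $k$.

It remains to estimate $\lambda^+$. Modulo the range of $A^\top$, we have $-\Delta v=\gamma v+(\beta-\gamma)\delta e$. Also $P(ws)=0$ by (2.3). Hence

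$$(I-P)s=(I-P)\bigl[\gamma e+(\beta-\gamma)\delta e/v\bigr],\qquad Ps=P\bigl((e-w)s\bigr).\tag{3.4}$$

Subtracting the last row of $A$ from $e$ leaves zeros in the first $n/2$ places and twos in the others. The last $n/2$ slacks are equal, and by (3.2) they are at least $\delta/4$. Therefore

$$\|(I-P)(\delta e/v)\|\le8\sqrt{n/2}\le6\sqrt n.$$

It follows from (3.4) that $\|s\|\lesssim1$ and $\|Ps\|\lesssim\hat\delta/Z$. For $\bar s=2s-e$ we now obtain

$$\|\bar s\|\le\lambda+6\sqrt n\,\eta\hat\delta+R^C\hat\delta/Z\le\hat\delta/5.$$

Thus $v^+=v(e-\bar s)/2>0$. The vector $z=4xs$ satisfies $Az=0$ and $v^+z=w(e-\bar s^2)$. Consequently,

$$\lambda^+\le\|e-w\|+\|w\bar s^2\|\le\hat\delta/20\le\hat\delta^+/8.$$

This completes the induction.

If $\delta_k\ge1$ for all $k<K/2$, then (3.3) gives $\delta_K\le Z\exp(-\eta K/10)\le Z^{-5}$. Otherwise, since $\beta\ge1/2$ at every step, $\delta_K\le2^{-K/2}\le Z^{-5}$. □

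## 4. QUADRATIC CONVERGENCE WITHOUT NON-DEGENERACY

The estimate of $w-e$ in Section 3 becomes useless once $\delta$ is of order $1/\sigma$. From then on we must control the term $A^\top Ax$ in (2.2) in another way, although $x_B$ grows like $1/\delta$. Put

$$h=-A_Bx_B,\qquad f=A_Nx_N-\sigma\pi y_*,$$

and let $\mathcal R$ be the range of $A_B$. If $B$ is empty, then $h=0$ and the assertions about $B$ are vacuous.

Consider any point satisfying (2.1) and $v_N\ge e/(4nR)$. Substitute $Ax=A_N(w_N/v_N)-h$ into (2.2), and use $c_B=A_B^\top y_*$. This gives

$$w_B=e+\sigma^{-1}A_B^\top(h-f),\qquad\|w-e\|\lesssim\frac{1+\|h\|}\sigma,\qquad\|f\|\lesssim1+\frac{\|h\|}\sigma.\tag{4.1}$$

Moreover, $x_*^\top v=\delta\,x_*^\top e$. By Condition 3,

$$v_B=\delta e-A_B^\top a,\qquad a\in\mathcal R,\qquad\|v_B\|+\|a\|\lesssim\delta.\tag{4.2}$$

**Lemma 5.** *For every $k\ge K$ the point $u_k$ is defined, and*

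$$0<\delta\le Z^{-5},\quad|r|\le\delta,\quad v_B\ge\frac{\delta e}{2n},\quad v_N\ge\frac e{4nR},\quad\|h\|\le Z^2,\tag{4.3}$$

$$\frac{0.98\,\delta}{2\delta+\tau}\le1-\beta\le\frac{1.01\,\delta}{2\delta+\tau}.\tag{4.4}$$

**Proof.** For $k=K$, the first four assertions of (4.3) follow from Lemma 4, and in fact $v_N\ge e/(3nR)$. With $z$ as in the definition of $\lambda$,

$$\|Ax\|=\|A((w-vz)/v)\|\lesssim(\|w-e\|+\lambda)/\delta\lesssim1.$$

So $\|h\|\lesssim1$, and (4.3) holds at $u_K$.

Suppose that (4.3) holds up to the current iterate and that (4.4) holds for all earlier steps from $K$ onward. By (4.1), $0.9e\le w\le1.1e$, so Lemma 3(b) applies.

*The direction.* By (2.3), $\|\Delta v\|\lesssim\delta$. Hence $\|s_N\|\lesssim\delta$, and the vector

$$\nu=A_N(x_Ns_N)=-A_B(x_Bs_B)\in\mathcal R$$

has norm $\lesssim\delta$.

Since $c_B$ is in the range of $A_B^\top$, we can write $v_B(s_B-\beta e)=A_B^\top a'$ with $a'\in\mathcal R$. Then

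$$A_BD(w_B/v_B^2)A_B^\top a'=A_B\bigl(x_B(s_B-\beta e)\bigr)=\beta h-\nu.\tag{4.5}$$

By (4.2), the eigenvalues on $\mathcal R$ of the matrix on the left are at least $R^{-C}\delta^{-2}$. Therefore $\|a'\|\lesssim Z^2\delta^2$, and

$$\|s_B-\beta e\|\lesssim Z^2\delta.\tag{4.6}$$

*The new slacks.* It follows that $\|x(e-s)\|\lesssim Z^2+|1-\beta|/\delta$. By (2.5),

$$|\varepsilon_j|\le\omega T^C(\delta+|1-\beta|).$$

The number $1-1/E(\delta)$ lies between $0.99$ and $1$ times $\delta/(2\delta+\tau)$, and so exceeds $\delta$. Since $1-\beta=1-1/E-\varepsilon_1/E$, the ratio of $1-\beta$ to $1-1/E$ differs negligibly from one. This proves (4.4).

In particular, $0.49\le\beta<1$ and $|r^+|=|\varepsilon_2r|\le(1-\beta)\delta=\delta^+$. Also $\delta/(1-\beta)\le4Z^{-5}$, so (4.6) gives

$$e-s_B\ge(1-\beta)e/2,\qquad v_B^+\ge\delta^+e/(4n).\tag{4.7}$$

The total change in $v$ since iteration $K$ is $\lesssim\sum_j\delta_j\le3Z^{-5}$. Hence $v_N^+\ge e/(4nR)$. Thus (2.1), (4.1) and (4.2) hold at the new point.

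*The new vector $h$.* Put

$$h'=-A_B\frac{w_B}{v_B^+}=-A_B\frac{x_B}{e-s_B},\qquad\Theta=\bigl[I+\sigma^{-1}A_BD^{-1}(v_B^+)A_B^\top\bigr]^{-1}.$$

By (4.1), $w_B^+=w_B+\sigma^{-1}A_B^\top(h^+-h-f^++f)$. Substituting this into $h^+=-A_B(w_B^+/v_B^+)$, we find

$$h^+=h+\Theta(h'-h)+(I-\Theta)(f^+-f).\tag{4.8}$$

Apply the identity

$$\frac1{1-s_i}=\frac1{1-\beta}+\frac{s_i-\beta}{(1-\beta)^2}+\frac{(s_i-\beta)^2}{(1-\beta)^2(1-s_i)}$$

together with (4.5). We obtain

$$h'-h=\frac{-\beta^2h+\nu-g}{(1-\beta)^2},\qquad g=A_B\frac{x_B(s_B-\beta e)^2}{e-s_B}\in\mathcal R.$$

By (4.6) and (4.7), $\|g\|\lesssim Z^4\delta/(1-\beta)\lesssim1$. Let $M$ be the restriction of $\beta^2(1-\beta)^{-2}\Theta$ to the invariant subspace $\mathcal R$. Then (4.8) becomes

$$h^+=(I-M)h+\beta^{-2}M(\nu-g)+(I-\Theta)(f^+-f).\tag{4.9}$$

Up to factors $R^C$, the components of $v_B^+$ equal $\delta^+$, and the eigenvalues of $\Theta$ on $\mathcal R$ equal $\min\{1,\sigma\delta^+\}$. By (4.4), the eigenvalues of $M$ are then, up to such factors,

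$$\min\{(1-\beta)^{-2},\ \sigma(2\delta+\tau)\}.$$

Since $\sigma\tau=1/Z$, they are at least $R^{-C}/Z$.

They are also at most $3/2$. If $\delta<100\tau$, they are $\lesssim1/Z$. If $\delta\ge100\tau$, then $1-\beta\ge0.48$, and we use $\|\Theta\|\le1$.

The operator $M$ is symmetric, and $|1-\mu|\le1-\mu/3$ for $0\le\mu\le3/2$. Thus (4.9) and (4.1) yield

$$\|h^+\|\le Z^2-R^{-C}Z+R^C\bigl(1+\|h^+\|/\sigma\bigr).$$

For large $\kappa$ this gives first $\|h^+\|\le2Z^2$, and then $\|h^+\|\le Z^2$.

*The lower bound on $v_B^+$.* At the new point we now have $0.9e\le w\le1.1e$. Multiplying the representation (4.2) at that point by $x_B^\top$ gives

$$\delta\sum_{i\in B}\frac{w_i}{v_i}=e^\top w_B-h^\top a\le1.1n+R^CZ^{-3}\le1.2n.$$

Hence $v_B^+\ge\delta^+e/(2n)$, and (4.3) holds at the new point. □

**Proof of Theorem 1.** Assertion (a) is contained in Lemmas 4 and 5. For $k\ge K$, (2.3) and (4.4) give

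$$\|u_{k+1}-u_k\|\lesssim\delta_k,\qquad\delta_{k+1}\le0.51\,\delta_k,\qquad\delta_{k+1}\le1.01\,\delta_k^2/\tau.$$

The iterates therefore converge, and

$$\delta_k\le\|u_k-u_\infty\|\lesssim\delta_k.$$

At the limit, $\delta=r=0$, $v\ge0$ and $v_N>0$. This proves (b) and (c).

After $k_*=K+O(\ln R)$ iterations, the quantity $1.01\delta_k/\tau$ is at most $1/2$. Each further step replaces it by at most its square. Since $K=O(\sqrt n\ln R)$ and $R^C\tau\le1$, we obtain (d). □

## 5. THE METHOD WITH THE STANDARD QUADRATIC TRANSFORMATION

We return to a general solvable pair (1.1), drop the bold type, and take $\theta_i(v)=v$ for all $i$. Let $x_*$ and $u_*$ be solutions, and put

$$\Omega=\{u:v(u)>0,\ x(u)>0\}.$$

On this set the paths of the continuous method are weighted central paths of perturbed problems.

**Theorem 2.** *If $u_0\in\Omega$, the equation $\dot u=-F'(u)^{-1}F(u)$ has a solution with $u(0)=u_0$ that remains in $\Omega$ for all $t\ge0$. For $t>0$,*

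$$b^\top(u_*-u(t))\le\frac{x(u_0)^\top[v(u_0)+v(u_*)]}{\exp t-1}.$$

**Proof.** By Lemma 1, $F'(u)\Delta u=0$ implies $AD(x/v)A^\top\Delta u=0$. So $F'$ is non-singular on $\Omega$.

Put $p=F(u_0)$, $w=A^\top p=v(u_0)x(u_0)>0$ and $\mu=\exp(-t)$. The vector $b-\mu p$ is the image under $A$ of the positive vector $(1-\mu)x_*+\mu x(u_0)$. Hence the function

$$(b-\mu p)^\top u+\mu\sum_iw_i\ln v_i(u)$$

has a unique maximizer $u(t)$, which is smooth in $t$, and $u(0)=u_0$.

At this maximizer, $x=\mu w/v$ satisfies $b-Ax=\mu p$ and $vx=A^\top(b-Ax)$. Thus $x=x(u(t))$ and $F(u(t))=\mu p$, so $u(t)$ is the required solution. Finally, $A(x-\mu x(u_0))=(1-\mu)b$. Multiplying by $u_*-u(t)$ and discarding non-positive terms gives the estimate. □

These paths can be very hard to follow by discrete steps. For a large integer $q$, let $Q=q^5$ and

$$A=\begin{bmatrix}Q&0&0&-qQ\\0&1&0&q\\0&0&Q&-Q\end{bmatrix},\qquad b=(Q,1,1)^\top,\qquad c=(0,0,0,Q)^\top.\tag{5.1}$$

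The data have length $O(\ln q)$. The solutions $u_*=0$ and $x_*=(1,1,1/Q,0)^\top$ are non-degenerate, and

$$v_3+v_4=Q+q(v_2-v_1),\qquad b^\top(u_*-u)=v_1+v_2+v_3/Q.$$

Let $u_0$ be the point at which $v_1=1/2-2/q$, $v_2=1$ and $v_3=4Q/5$.

**Theorem 3.** *For all sufficiently large $q$ we have $u_0\in\Omega$, and all four products $x_iv_i$ at $u_0$ lie between $1/5$ and $2$. For process (1.3), started at $u_0$ with any steps $\alpha_k>0$:*

*(a) if $u_0,\dots,u_k\in\Omega$ and $b^\top(u_*-u_k)<1/2$, then $k\ge q/600$;*

*(b) if $\alpha_0\ge3/\sqrt q$, then $b^\top(u_*-u_k)\ge0.7$ for as long as the iterates satisfy $v>0$.*

**Proof.** Consider points with $v>0$ and $v_1,v_2\le1$. The $O$-estimates below are uniform on this set. The equations $vx=A^\top(b-Ax)$ read

$$x_1=\frac{1+qx_4}{1+v_1/Q^2},\qquad x_2=\frac{1-qx_4}{1+v_2},\qquad x_3=\frac{1/Q+x_4}{1+v_3/Q^2},$$

$$v_3x_3+v_4x_4=q(v_2x_2-v_1x_1).$$

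Put $S=q[v_2/(1+v_2)-v_1]$ and $z=v_3/Q$. Solving for $x_4$, we get $x_4=[S-z+O(1/Q)]/[Q+O(q^2)]$. Since $|S|\le q$,

$$\begin{gathered}x_1=1+O(q^{-3}),\qquad(1+v_2)x_2=1+O(q^{-3}),\\ Qx_3=1+S-z+O(q^{-2}),\qquad Qx_4=S-z+O(q^{-2}).\end{gathered}\tag{5.2}$$

At $u_0$ we have $S=2$ and $z=0.8$. So the products $x_iv_i$ tend to $0.5$, $0.5$, $1.76$ and $0.24$ as $q\to\infty$.

Write a step as $v^+=v-\alpha d$, where $d=vs$. By Lemma 1, $xs=x_*+\zeta(q,-q,1,1)^\top$ for some number $\zeta$. Put $H_i=x_i/v_i$ and $Y=d_3+d_4=q(d_2-d_1)$. Suppose that

$$|H_3+H_4|\ge\tfrac12\max\{|H_3|,|H_4|\}>0.\tag{5.3}$$

This holds, in particular, on $\Omega$. The equations $H_3d_3=1/Q+\zeta$ and $H_4d_4=\zeta$ give

$$d_3=\frac{1/Q+H_4Y}{H_3+H_4},\qquad\zeta=\frac{H_4(H_3Y-1/Q)}{H_3+H_4}.\tag{5.4}$$

One of $v_3,v_4$ exceeds $Q/3$, so $\min\{|H_3|,|H_4|\}=O(q/Q^2)$. Also $Y=O(q+q^2|\zeta|)$. Hence $\zeta=O(1/Q)$, and

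$$s_1=1+O(q^{-3}),\qquad s_2=(1+v_2)(1+O(q^{-3})).$$

In particular, $v_1$ and $v_2$ decrease.

Let $v^+>0$. Put $a=\alpha s_1\in(0,1)$ and $a'=\alpha s_2/(1+v_2)=a(1+O(q^{-3}))$. Then $v_1^+=(1-a)v_1$ and

$$\frac{v_2^+}{1+v_2^+}=\frac{v_2}{1+v_2}\left(1-\frac{a'}{1-a'v_2}\right)\le\frac{v_2}{1+v_2}\,(1-a'-a'^2v_2).$$

It follows that, for an absolute constant $C_0$,

$$S^+\le(1-a)S+C_0aq^{-2}-\tfrac14qa^2v_2^2.\tag{5.5}$$

(a) We may assume that $k\le q$ and that $k$ is the first index with $v_2<1/2$. On $\Omega$ we have $x_4>0$, so $S\ge-O(q^{-2})$. Summing (5.5) over the $k$ steps gives $\sum a^2\le33/q$. Each step lowers $v_2$ by at most $2a'$, so $\sum a\ge0.24$. By the Cauchy–Schwarz inequality, $k\ge0.24^2q/33>q/600$.

(b) At the first step, $v_2^+>0$ requires $\alpha_0<0.51$, and (5.4) gives $d_3/Q=1/8.75+o(1)$. So $z^+>0.74$. By (5.5), $S^+<0$.

We claim that $S\le C_0q^{-2}$ and $z\ge0.7$ from then on. At any point satisfying these inequalities, (5.2) gives $Qx_4\le-0.69$ and $Qx_3\le0.31$, while $v_4\le0.31Q$. Thus $H_4\le-2/Q^2$ and $H_3\le1/(2Q^2)$, so (5.3) holds with $H_3+H_4<0$.

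The bound on $S$ is now preserved by (5.5). By (5.4), $d_3\le2|Y|\le2q(d_1+d_2)$. Since $v_1+v_2$ can decrease by at most $2$ in total, $v_3$ loses at most $4q$ after the first step. So the bound on $z$ is also preserved. It remains to note that $b^\top(u_*-u)\ge z$. □
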